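\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ts}{T_{\rm slot}}

\begin{document}
\title{A Short Proof of Near-Optimality for\\ Alpha Fair Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Destounis, Kobayashi, Paschos and Ghorbel gave an online policy for
\emph{coded caching} over i.i.d.\ block-fading channels. Their main theorem
says that, with mean backlog $O(V)$, its alpha-fair utility is within $O(1/V)$
of the best attainable by decentralized coded caching, where $V$ is a control
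parameter. The analysis passes through a description of the feasible region,
two static randomized policies, the Foster--Lyapunov criterion and a
regeneration argument. We prove the theorem, for the same policy, with none of
these steps. The backlog bound is read off the thresholds of the policy, and the
utility bound comes from adding three inequalities and telescoping. As is
implicit in the original statement, the admission caps must not exclude the
optimum. The proof covers Rayleigh fading directly, bounds the backlog on every
sample path, and bounds the utility of completely delivered files at every
finite horizon.
\end{abstract}

\section{Introduction}

Coded caching \cite{MN14,MN15} lets one multicast serve several users who want
different files. On a fading channel a multicast can go no faster than its
weakest receiver, so the server has to choose which requests to code together
and when to send the result. Destounis, Kobayashi, Paschos and Ghorbel
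\cite{DKPG} make these choices from the lengths of three layers of queues. Their
main result \cite[Theorem~6]{DKPG} is an $[O(1/V),O(V)]$ tradeoff between the
loss of alpha-fair utility and the backlog, relative to all policies built on
the decentralized scheme of \cite{MN15}.

The proof in \cite{DKPG} has several stages. The feasible rates are described by
flow inequalities (Theorem~5 there, stated without proof). An optimal static
policy and a strictly stabilizing one are extracted from this description
(Lemmas~7 and~8). A drift comparison with the first bounds the utility of the
admitted traffic, and a comparison with the second gives stability by the
Foster--Lyapunov criterion. Admissions are then identified with deliveries by
following an ergodic Markov chain between visits to the empty state (Lemma~3 and
Corollary~4). This leads to the question: \emph{how much of this machinery does
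the theorem need?}

We show that one telescoping sum and two elementary lemmas suffice. We keep the
policy of \cite{DKPG}, its i.i.d.\ fading model, and its implicit requirement
that the admission caps do not exclude the optimum. The simplifications are the
following.
\begin{itemize}
\item[1)] Each layer of queues stops receiving input once it is long compared
with the layer before it. Hence the backlog is $O(V)$ for \emph{every} sequence
of channel states. No strictly feasible point or stability criterion is needed.
\item[2)] An admitted file that is not yet delivered occupies room in some
queue. Hence deliveries lag admissions by $O(V)$ files. No Markov chain is
needed.
\item[3)] We compare with an arbitrary competitor by weighting its two
conservation laws with fixed prices. No description of the feasible region,
static policy or finite channel alphabet is needed.
\end{itemize}
The only general tool in the resulting finite-horizon bound is Jensen's
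inequality.

\subsection{Related work}

The model, the policy and the theorem are from \cite{DKPG}. The journal version
\cite[Sec.~IV-B]{DGPK} keeps the reduction through a stability region, static
policies and an ergodic Markov chain. We know of no other proof for this system.
Recent work on fair coded caching in other networks \cite{ASC} likewise appeals
to the general drift-plus-penalty theory.

That theory grew from the max-weight rule of Tassiulas and Ephremides \cite{TE}
and is presented by Neely in \cite{Neely10}. We take from it the telescoping of
squared queue lengths and the use of Jensen's inequality on auxiliary variables.
The short account in \cite[Sec.~II]{Neely14} allows general state spaces, but
imports from \cite{Neely10} the optimality of static randomized policies.
Deterministic queue bounds obtained from thresholds are also a known device; see
\cite[Lemma~3]{NeelyU} and \cite[Sec.~III]{HNproc}.

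The closest method is that of Huang and Neely \cite{HNproc,HNmarkov}, who replace
the comparison policy by the Lagrange dual function evaluated at the backlog.
Our Lemma~\ref{lem:price} is a weak duality statement and we use it in their way.
They reach it through a convexified static program and Carath\'eodory's theorem,
for finitely or countably many states, and their general backlog bounds assume
strict feasibility. Here it is obtained directly from the queue recursions.
Our contribution is to observe that the unmodified policy of \cite{DKPG} has
deterministic queue bounds, and that these bounds and the direct duality argument
make the other stages of the proof unnecessary.

\section{System Model and Problem Formulation}

A base station serves $K$ users in slots $t=0,1,\dots$. The letters $\Ic,\Jc$
denote nonempty sets of users, $[x]^+=\max\{x,0\}$, and $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ are the Euclidean inner product and norm.

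\subsection{Fair file delivery}

Let $D_k(T)$ be the number of requested files that user $k$ has received in full
during the first $T$ slots, and put
\[
\bar r_k(T)=\EE[D_k(T)]/T .
\]
The utility of a rate vector is $G(\vv r)=\sum_k g_k(r_k)$. We assume that each
$g_k$ is concave, nondecreasing and $\nu$-Lipschitz on $[0,\infty)$. The
alpha-fair utilities \cite{MW} used in \cite{DKPG} are
$(d+x)^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$ and $\log(1+x/d)$ for $\alpha=1$,
where $d>0$ and $\alpha\ge0$. They qualify with $\nu=d^{-\alpha}$.

\subsection{Transmission model}

\textbf{Caching and coding.} Files have $F$ bits, and each user caches a random
fraction $m$ of every file. A \emph{batch} for $\Jc$ consists of one request from
each user in $\Jc$; different users request different files. The scheme of
\cite{MN15} turns a batch into one codeword for each $\Ic\subseteq\Jc$, whose
length in the usual large-file model is
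\begin{equation}\label{eq:b}
b_{\Jc,\Ic}=F\,m^{|\Ic|-1}(1-m)^{|\Jc|-|\Ic|+1}
\end{equation}
bits.\footnote{The expression printed in \cite{DKPG} differs from \eqref{eq:b}
by a factor independent of $\Ic$ and $\Jc$. This has no effect: our proof of
Theorem~\ref{th:main} works for arbitrary nonnegative lengths.}
User $k\in\Jc$ has its file once the codewords of the batch with $\Ic\ni k$ have
all been sent. Codewords of length zero are ignored. We fix a lower bound $b>0$
on the nonzero lengths.

\textbf{Channel.} The vectors of fading gains $\vv h(t)$ are i.i.d.\ over slots.
A slot has $\Ts$ channel uses and the power limit is $P$. Let $\Gamma(\vv h)$ be
the capacity region of the Gaussian broadcast channel with one message for each
set $\Ic$. As in \cite{DKPG}, any rate vector $\vv\mu(t)\in\Gamma(\vv h(t))$ can
be used without error. We do not need a formula for $\Gamma(\vv h)$. It is
compact, and the single-user capacity bound gives
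\[
0\le\mu_\Ic\le R(\vv h):=\log\bigl(1+P\max\nolimits_k h_k\bigr)
\]
on it. We assume $\EE[R(\vv h)^2]<\infty$. This holds for the Rayleigh fading of
\cite{DKPG} and for every finite-state channel.

\textbf{Queues.} In slot $t$ a policy admits $a_k(t)$ requests of user $k$ from
an infinite supply, forms $\sigma_\Jc(t)\in\{0,\dots,\sigma_{\max}\}$ batches for
each $\Jc$, and picks $\vv\mu(t)\in\Gamma(\vv h(t))$. It may be randomized and
may depend on the whole history. The user queues (in files) and the codeword
queues (in bits) obey
\begin{align}
S_k(t+1)&=\Bigl[S_k(t)-\sum_{\Jc\ni k}\sigma_\Jc(t)\Bigr]^++a_k(t),
\label{eq:S}\\
Q_\Ic(t+1)&=\bigl[Q_\Ic(t)-\Ts\mu_\Ic(t)\bigr]^+\notag\\
&\qquad+\sum_{\Jc\supseteq\Ic}b_{\Jc,\Ic}\,\sigma_\Jc(t).
\label{eq:Q}
\end{align}
As these recursions require, a batch is completed with dummy files if a user
queue runs out. Dummy files do not count in $D_k$. Each codeword queue is served
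in order of arrival.\footnote{The order is left open in \cite{DKPG}. We use it
only to count unfinished codewords. If bits are indivisible any order will do,
since queue $\Ic$ then holds at most $Q_\Ic$ of them.}
All queues start empty; Remark~\ref{rem:start} treats other initial states.

\subsection{Code-constrained rate region}

\begin{definition}[Feasible rate]\label{def:region}
A vector $\vv r\ge0$ belongs to $\Lambda^{CC}$ if there are a policy and a
sequence of horizons $T\to\infty$ along which, for all $k$ and $\Ic$,
\[
\liminf\bar r_k(T)\ge r_k,\qquad \EE[Q_\Ic(T)]/T\to0 .
\]
\end{definition}

The second condition says that the policy carries out the deliveries it starts.
It is weaker than the strong stability asked for in \cite{DKPG}, which keeps the
mean total backlog bounded along some sequence of horizons.\footnote{The horizons
must be common to all users. With a separate upper limit for each user, serving
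one user at a time in ever longer phases would count as giving all of them their
single-user rates at once. The journal version \cite{DGPK} defines feasible rates
by lower limits.}
Proposition~\ref{prop:other} covers the flow region of \cite{DKPG} as well, and
also competitors that abandon codewords. Our benchmark is
\[
G^*=\sup_{\vv r\in\Lambda^{CC}}G(\vv r).
\]

\section{The Online Delivery Scheme}

We recall the policy $\pi$ of \cite{DKPG}. Its parameters are $V>0$ and positive
integer admission caps $\gamma_{k,\max}$. Ties in the maximizations below are
broken by any fixed measurable rule.

\subsection{Admission Control and Routing}

User $k$ has a virtual queue, with $U_k(0)=0$ and
\begin{equation}\label{eq:U}
U_k(t+1)=[U_k(t)-a_k(t)]^++\gamma_k(t).
\end{equation}
For vectors $\vv s=(s_k)$ and $\vv q=(q_\Ic)$ define
\[
w_\Jc(\vv s,\vv q)=\sum_{k\in\Jc}s_k-\sum_{\Ic\subseteq\Jc}b_{\Jc,\Ic}\,q_\Ic .
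\]
This is the profit of a batch for $\Jc$ if a file of user $k$ is worth $s_k$ and
a bit for $\Ic$ costs $q_\Ic$. With $\vv q(t)=\vv Q(t)/F^2$, the policy sets
\begin{align}
\gamma_k(t)&\in\operatorname*{argmax}_{0\le x\le\gamma_{k,\max}}
 \bigl[Vg_k(x)-U_k(t)x\bigr],\label{eq:gamma}\\
a_k(t)&=\gamma_{k,\max}\,\mathbf 1\{U_k(t)\ge S_k(t)\},\label{eq:a}\\
\sigma_\Jc(t)&=\sigma_{\max}\,\mathbf 1\{w_\Jc(\vv S(t),\vv q(t))>0\}.
\label{eq:sigma}
\end{align}
Since $\pi$ admits at most $\gamma_{k,\max}$ files of user $k$ per slot, it can
approach $G^*$ only if the caps do not exclude the optimum:
\begin{equation}\label{eq:caps}
G^*=\sup\{G(\vv r):\vv r\in\Lambda^{CC},\ r_k\le\gamma_{k,\max}\ \forall k\}.
\end{equation}
This condition is implicit in \cite{DKPG}. It holds, for instance, if every
$\gamma_{k,\max}\ge2^{K-1}\sigma_{\max}$.

\subsection{Scheduling and Transmission}

After observing $\vv h(t)$, the policy transmits at rates
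\begin{equation}\label{eq:mu}
\vv\mu(t)\in\operatorname*{argmax}_{\vv\mu\in\Gamma(\vv h(t))}
\ip{\vv q(t)}{\vv\mu}.
\end{equation}
An efficient way to compute them is given in \cite[Sec.~IV]{DKPG}. It plays no
role in the analysis.

\section{Performance Analysis}

Let $\hat Q(t)=\sum_k(U_k(t)+S_k(t))+\sum_\Ic Q_\Ic(t)$ be the total backlog. We
prove \cite[Theorem~6]{DKPG} in the following finite-horizon form.

\begin{theorem}\label{th:main}
In the model of Section~II, assume \eqref{eq:caps}. There are constants $B$ and
$c$ such that under $\pi$, for all $V>0$, $t\ge0$ and $T\ge1$,
\begin{align}
\hat Q(t)&\le c(1+V)\quad\text{on every sample path},\label{eq:main1}\\
G(\bar{\vv r}(T))&\ge G^*-\frac BV-\frac{c(1+V)}{T}.\label{eq:main2}
\end{align}
In particular, every limit point $\bar{\vv r}^\pi$ of $\bar{\vv r}(T)$ satisfies
\[
\sum_{k=1}^Kg_k(\bar r_k^\pi)\ge
\sup_{\vv r\in\Lambda^{CC}}\sum_{k=1}^Kg_k(r_k)-\frac BV,
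\]
and $\limsup_{T}\frac1T\sum_{t<T}\EE[\hat Q(t)]\le c(1+V)$.
\end{theorem}

Since $G$ is nondecreasing, the utility bound also holds with
$\bar r^\pi_k=\limsup_T\bar r_k(T)$. It holds too with
$\bar r^\pi_k=\EE[\limsup_TD_k(T)/T]$, which is no smaller by Fatou's lemma,
because $D_k(T)/T\le\gamma_{k,\max}$.

The proof uses two lemmas. The first concerns only $\pi$ and involves no
probability.

\begin{lemma}[Backlog and delivery lag]\label{lem:bounded}
There is a constant $c_0$, independent of $V$, such that under $\pi$, for every
sequence of channel states and all $T$ and $k$,
\begin{align*}
\hat Q(T)&\le c_0(1+V),\\
\sum_{t<T}\gamma_k(t)-D_k(T)&\le c_0(1+V).
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bounded}.
\end{proof}

The second concerns only the competitors. At prices $\vv s,\vv q\ge0$, the profit
of a policy in slot $t$ is
\[
p_t(\vv s,\vv q)=\sum_\Jc w_\Jc(\vv s,\vv q)\,\sigma_\Jc(t)
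+\Ts\ip{\vv q}{\vv\mu(t)} .
\]
Maximizing term by term shows that, for fixed prices and any policy, its mean is
at most
\begin{equation}\label{eq:H}
H(\vv s,\vv q)=\sigma_{\max}\sum_\Jc[w_\Jc(\vv s,\vv q)]^++C(\vv q),
\end{equation}
where $C(\vv q)=\Ts\,\EE\bigl[\max_{\vv\mu\in\Gamma(\vv h)}\ip{\vv q}{\vv\mu}\bigr]$.

\begin{lemma}[Price inequality]\label{lem:price}
For all $\vv r\in\Lambda^{CC}$ and all $\vv s,\vv q\ge0$,
\begin{equation}\label{eq:price}
\ip{\vv s}{\vv r}\le H(\vv s,\vv q).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

The two lemmas fit together as follows. Rules \eqref{eq:sigma} and \eqref{eq:mu}
earn exactly $H$ in the mean at the prices $(\vv S(t),\vv q(t))$, and hence at
least $\ip{\vv S(t)}{\vv r}$. Rules \eqref{eq:gamma} and \eqref{eq:a} give one
more inequality each. In the sum of the three, all terms linear in $\vv r$
cancel and the remaining queue terms telescope. This bounds the utility of the
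virtual arrivals, and Lemma~\ref{lem:bounded} transfers the bound to delivered
files. Appendix~\ref{app:main} gives the details.

The constant $c$ grows with $\nu$ and $1/b$. We claim the order in $V$, and no
numerical improvement on mean backlog bounds derived from strict feasibility.

\begin{remark}
Lemma~\ref{lem:bounded} also supplies a step that regeneration at the empty state
cannot. The argument of \cite[App.~B]{DKPG} is given for a static policy, whose
queues empty infinitely often. Under $\pi$, with $m<1$, they are never all empty
after slot~$0$. Indeed, $\vv S(t+1)=0$ and $\vv Q(t+1)=0$ force $\vv a(t)=0$ and
$\vv\sigma(t)=0$, and so $\vv S(t)=0$. But then \eqref{eq:a} gives $a_k(t)>0$.
\end{remark}

The region $\Lambda^{CC}$ enters the proof only through \eqref{eq:price}. The
next statement is not used for Theorem~\ref{th:main}. It shows that the theorem
does not depend on how we formalized the competitors. Case (a) is the region of
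\cite[Theorem~5]{DKPG}, and case (b) asks for no stability at all.

\begin{proposition}\label{prop:other}
Inequality \eqref{eq:price} also holds for $\vv r\ge0$ in each of the following
cases.
\begin{itemize}
\item[(a)] There are $\bar\sigma_\Jc\in[0,\sigma_{\max}]$ and
$\bar{\vv\mu}=\EE[\vv\mu(\vv h)]$, with $\vv\mu(\vv h)\in\Gamma(\vv h)$, such that
for all $k$ and $\Ic$
\[
r_k\le\sum_{\Jc\ni k}\bar\sigma_\Jc,\qquad
\sum_{\Jc\supseteq\Ic}b_{\Jc,\Ic}\bar\sigma_\Jc\le\Ts\bar\mu_\Ic .
\]
\item[(b)] For all $k$, $r_k\le\sigma_{\max}$ and $r_k\le\liminf_T\bar r_k(T)$,
under a policy that may form any number of batches per slot and leave any
codewords unsent.
\end{itemize}
Hence Theorem~\ref{th:main} remains true if either set of vectors replaces
$\Lambda^{CC}$ throughout, including in $G^*$ and in \eqref{eq:caps}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

\section{Conclusions}

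For i.i.d.\ fading with $\EE[R(\vv h)^2]<\infty$ and admission caps that do not
exclude the optimum, the tradeoff of \cite{DKPG} follows from the thresholds of
the policy, two conservation laws and one telescoping sum. The backlog bound and
the passage from admitted to delivered files hold for every channel sequence. The
statistics of the channel are needed only to compare utilities.

\appendices

\section{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}

Suppose that a queue starts empty, gains at most $\delta$ per slot, and gains
nothing while its length exceeds $\theta\ge0$. By induction its length never
exceeds $\theta+\delta$. We apply this to the three layers in turn. Put
$\gamma_{\max}=\max_k\gamma_{k,\max}$ and $W=\nu V+2\gamma_{\max}$.
\begin{itemize}
\item If $U_k>\nu V$, the function maximized in \eqref{eq:gamma} is strictly
decreasing, so $\gamma_k=0$. Hence always $U_k\le\nu V+\gamma_{\max}$.
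\item If $S_k>\nu V+\gamma_{\max}$, then $S_k>U_k$, so $a_k=0$. Hence always
$S_k\le W$.
\item If $Q_\Ic>KF^2W/b$, then every $\Jc\supseteq\Ic$ with $b_{\Jc,\Ic}>0$ has
$w_\Jc\le KW-bQ_\Ic/F^2<0$, so $\sigma_\Jc=0$. Hence always
\[
Q_\Ic\le KF^2W/b+\sigma_{\max}\sum_{\Jc\supseteq\Ic}b_{\Jc,\Ic}.
\]
\end{itemize}
These bounds are affine in $V$, which proves the first claim.

By \eqref{eq:U}, $\sum_{t<T}\gamma_k(t)\le U_k(T)+\sum_{t<T}a_k(t)$. A file of
user $k$ that is admitted but not delivered is either in the user queue or has a
piece in an unfinished codeword of some queue $\Ic\ni k$. Only the first codeword
of a queue can be partly sent, so queue $\Ic$ holds at most $1+Q_\Ic/b$ codewords.
Each of them involves at most one file of user $k$. Therefore
\begin{multline*}
\sum_{t<T}\gamma_k(t)-D_k(T)\\
\le U_k(T)+S_k(T)+\sum_{\Ic\ni k}\Bigl(1+\frac{Q_\Ic(T)}b\Bigr),
\end{multline*}
and the second claim follows from the first after enlarging $c_0$.\qed

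\section{Proof of Lemma \ref{lem:price}}\label{app:price}

Take a policy as in Definition~\ref{def:region}. Every delivered file belongs to
a batch, and every generated bit has been sent or is still queued:
\begin{align*}
D_k(T)&\le\sum_{t<T}\sum_{\Jc\ni k}\sigma_\Jc(t),\\
\sum_{t<T}\sum_{\Jc\supseteq\Ic}b_{\Jc,\Ic}\sigma_\Jc(t)
&\le Q_\Ic(T)+\Ts\sum_{t<T}\mu_\Ic(t).
\end{align*}
Multiply these by $s_k$ and $q_\Ic$ respectively, and add them all:
\[
\ip{\vv s}{\vv D(T)}\le\ip{\vv q}{\vv Q(T)}+\sum_{t<T}p_t(\vv s,\vv q).
\]
Each $p_t(\vv s,\vv q)$ has mean at most $H(\vv s,\vv q)$. Take expectations,
divide by $T$, and let $T\to\infty$ along the horizons of
Definition~\ref{def:region}.\qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Lemma~\ref{lem:bounded} gives \eqref{eq:main1}. Together with
$\EE[R(\vv h)^2]<\infty$, it also makes all expectations below finite.

Put $\vv Z=(\vv U,\vv S,\vv Q/F)$. The recursions \eqref{eq:U}, \eqref{eq:S} and
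\eqref{eq:Q} read $\vv Z(t+1)=[\vv Z(t)-\vv y(t)]^++\vv x(t)$, where
\begin{align*}
\vv x&=\Bigl(\vv\gamma,\ \vv a,\
 \bigl(\tfrac1F\textstyle\sum_{\Jc\supseteq\Ic}b_{\Jc,\Ic}\sigma_\Jc\bigr)_\Ic\Bigr),\\
\vv y&=\Bigl(\vv a,\ \bigl(\textstyle\sum_{\Jc\ni k}\sigma_\Jc\bigr)_k,\
 \tfrac{\Ts}F\vv\mu\Bigr).
\end{align*}
Here and below we omit the argument $t$. The vectors $\vv\gamma,\vv a,\vv\sigma$
are capped and $\mu_\Ic\le R(\vv h)$. Hence
$\EE[\|\vv x\|^2+\|\vv y\|^2]\le2B$ for a constant $B$ independent of $V$ and $t$.

\textbf{One slot.} Fix $\vv r\in\Lambda^{CC}$ with $r_k\le\gamma_{k,\max}$ for all
$k$. Then
\begin{align*}
VG(\vv\gamma)-\ip{\vv U}{\vv\gamma}&\ge VG(\vv r)-\ip{\vv U}{\vv r},\\
\ip{\vv U-\vv S}{\vv a}&\ge\ip{\vv U-\vv S}{\vv r},\\
\EE[p_t(\vv S,\vv q)\mid\vv Z]=H(\vv S,\vv q)&\ge\ip{\vv S}{\vv r}.
\end{align*}
The first line follows from \eqref{eq:gamma} and the second from \eqref{eq:a}. The
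equality in the third follows from \eqref{eq:sigma} and \eqref{eq:mu}, because
$\vv h(t)$ is independent of $\vv Z(t)$. The last inequality is
Lemma~\ref{lem:price}, which holds for all prices and so for the current ones.

The right sides add up to $VG(\vv r)$. For the left sides, the definitions give
\[
-\ip{\vv U}{\vv\gamma}+\ip{\vv U-\vv S}{\vv a}+p_t(\vv S,\vv q)
=\ip{\vv Z}{\vv y-\vv x}.
\]
Adding the three lines and taking expectations, we get
\begin{equation}\label{eq:slot}
V\,\EE[G(\vv\gamma)]+\EE\ip{\vv Z}{\vv y-\vv x}\ge VG(\vv r).
\end{equation}

\textbf{Summing over slots.} For $x,y,z\ge0$ we have
$([z-y]^++x)^2\le(z-y)^2+2zx+x^2$. Applied to each coordinate, this gives
\[
\EE\ip{\vv Z}{\vv y-\vv x}\le
B+\tfrac12\EE\|\vv Z(t)\|^2-\tfrac12\EE\|\vv Z(t+1)\|^2 .
\]
Since $\vv Z(0)=0$, the sum of the right side over $t<T$ is at most $BT$. Let
$\bar{\vv\gamma}=\frac1T\sum_{t<T}\EE[\vv\gamma(t)]$. Jensen's inequality and
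\eqref{eq:slot} yield
\[
G(\bar{\vv\gamma})\ge\frac1T\sum_{t<T}\EE[G(\vv\gamma(t))]\ge G(\vv r)-\frac BV .
\]
By Lemma~\ref{lem:bounded}, $\bar r_k(T)\ge\bar\gamma_k-c_0(1+V)/T$. As each $g_k$
is nondecreasing and $\nu$-Lipschitz,
\[
G(\bar{\vv r}(T))\ge G(\vv r)-\frac BV-\frac{K\nu c_0(1+V)}T .
\]
Taking the supremum over $\vv r$ and using \eqref{eq:caps} proves
\eqref{eq:main2}, with $c=c_0\max\{1,K\nu\}$. The statements about limits follow
because $G$ is continuous.\qed

\begin{remark}\label{rem:start}
Suppose that $\pi$ starts from a state independent of the channel with
$\EE\|\vv Z(0)\|^2<\infty$, as allowed in \cite[App.~C]{DKPG}. The induction in
Appendix~\ref{app:bounded} then bounds a queue by $\theta+\delta$ plus its initial
length, so Lemma~\ref{lem:bounded} holds with $1+V+\|\vv Z(0)\|$ in place of
$1+V$. The telescoping sum gains the term $\frac12\EE\|\vv Z(0)\|^2$, which
vanishes after division by $T\to\infty$. The limiting utility gap is still at most
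$B/V$, and the mean backlog is still $O(V)$.
\end{remark}

\section{Proof of Proposition \ref{prop:other}}\label{app:other}

(a) Weighting the inequalities by $s_k$ and $q_\Ic$ and adding gives
\[
\ip{\vv s}{\vv r}\le\sum_\Jc w_\Jc(\vv s,\vv q)\bar\sigma_\Jc
+\Ts\ip{\vv q}{\bar{\vv\mu}}\le H(\vv s,\vv q).
\]

(b) Put $\hat q_\Ic=\max_{\emptyset\ne\Ic'\subseteq\Ic}q_{\Ic'}$. A message decoded
by all users of $\Ic$ is decoded by those of any subset. So moving each rate
$\mu_\Ic$ to a maximizing subset keeps $\vv\mu$ in $\Gamma(\vv h)$, and
$C(\hat{\vv q})\le C(\vv q)$.

Fix $T$ and let $\rho_k=\min\{r_k,\bar r_k(T)\}$. Mark each file delivered to user
$k$ by time $T$ at random, with a probability chosen so that the mean number of
marked files is $T\rho_k$. Say that a batch has type $\Jc'$ if $\Jc'$ is the set of
users whose files in it are marked. For nonempty $\Jc'$, let $Tn_{\Jc'}$ be the
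mean number of batches of that type. Then $\sum_{\Jc'\ni k}n_{\Jc'}=\rho_k$, and in
particular $n_{\Jc'}\le\sigma_{\max}$.

In a batch for $\Jc$ of type $\Jc'$, every codeword with $\Ic\cap\Jc'\ne\emptyset$
has been sent. By \eqref{eq:b} and the binomial theorem, for nonempty
$\Ic'\subseteq\Jc'$,
\[
\sum_{\Ic\subseteq\Jc:\ \Ic\cap\Jc'=\Ic'}b_{\Jc,\Ic}=b_{\Jc',\Ic'} .
\]
At the prices $\hat{\vv q}$ these codewords are therefore worth at least
$\sum_{\Ic'\subseteq\Jc'}b_{\Jc',\Ic'}q_{\Ic'}$. All bits sent in $T$ slots have
mean worth at most $TC(\hat{\vv q})$. Hence
\[
\sum_{\Jc'}n_{\Jc'}\sum_{\Ic'\subseteq\Jc'}b_{\Jc',\Ic'}q_{\Ic'}\le C(\vv q),
\]
and so
\[
\ip{\vv s}{\vv\rho}\le\sum_{\Jc'}n_{\Jc'}w_{\Jc'}(\vv s,\vv q)+C(\vv q)
\le H(\vv s,\vv q).
\]
Finally, $\vv\rho\to\vv r$ as $T\to\infty$.\qed

\end{document}
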